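# Monotone potential tables suffice for exact inference on the average causal effect on a binary outcome

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rigdon and Hudgens (2015) obtain an exact confidence interval for the average causal effect on a binary outcome by testing every table of potential outcomes that is compatible with the data, and Li and Ding (2016) speed up the search. We ask whether all of these tables belong in the search. In a completely randomized experiment with equal arms, they do not. One may discard every table in which the treatment helps some units and harms others, and coverage still holds at every sample size and level, even when the true table has been discarded. The resulting interval is contained in the Rigdon–Hudgens interval for every data set. It is shorter at first order when both event rates are below $1/4$, by a factor that is unbounded as the rates approach zero. A variant, also exact, attains the sharp variance bound. Both intervals need only $O(\log n)$ randomization tests for $n$ units. The proofs are in the Supplementary Material.

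**Keywords**: Completely randomized experiment; Fisher's exact test; monotonicity; randomization test; rare events

## 1 Notation and framework

We use the notation of Li and Ding (2016). Unit $j=1,\dots,n$ has fixed binary potential outcomes $y_j(1)$ and $y_j(0)$, and is *affected* if they differ. The potential table is $\boldsymbol N=(N_{11},N_{10},N_{01},N_{00})$, where $N_{ik}$ counts the units with $(y_j(1),y_j(0))=(i,k)$. The average causal effect is $\tau=(N_{10}-N_{01})/n$.

A uniformly random set of $m$ units is treated. Unit $j$ has treatment indicator $Z_j$ and observed outcome $Y_j=y_j(Z_j)$, and $n_{zy}$ counts the units with $(Z_j,Y_j)=(z,y)$. The estimator of $\tau$ is $\hat\tau=n_{11}/m-n_{01}/(n-m)$, with realized value $\hat\tau^{\rm obs}$. Except in Section A.1, the experiment is balanced, so that $n=2m$. We write
$$t=n_{11}+n_{01},\qquad \hat d=n\hat\tau^{\rm obs}=2(n_{11}-n_{01}).$$

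A potential table is *compatible* with the data if it arises from some way of filling in the unobserved potential outcomes. Its two-sided $p$-value is
$$p_2(\boldsymbol N)=P_{\boldsymbol N}\{|\hat\tau-\tau(\boldsymbol N)|\ge|\hat\tau^{\rm obs}-\tau(\boldsymbol N)|\}.$$
For $0<\alpha<1$, the interval $C_{\rm RH}$ of Rigdon and Hudgens (2015) collects the effects of all compatible tables with $p_2\ge\alpha$; see also Chiba (2015). It is exact, meaning that its coverage is at least $1-\alpha$, because the true table is among those tested.

Li and Ding (2016) compute $C_{\rm RH}$ with $O(n^2)$ randomization tests, and Aronow, Chang and Lopatto (2025) with $O(n\log n)$. These algorithms skip only tables that cannot change the answer. We ask whether one can also remove tables that do change the answer, and so shorten the interval without losing coverage.

Call a table *monotone* if $N_{10}=0$ or $N_{01}=0$. The monotone tables with effect $d/n$ are
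$$\boldsymbol M(d,b)=\big(b,\ \max(d,0),\ \max(-d,0),\ n-|d|-b\big),\qquad 0\le b\le n-|d|.$$
If $h$ of the $|d|$ affected units have observed outcome one, then $b=t-h$. Hence $\boldsymbol M(d,t-h)$ is compatible with the data if and only if
$$0\le h\le a_1,\quad 0\le |d|-h\le a_0,\qquad\text{where }(a_1,a_0)=\begin{cases}(n_{11},n_{00}),&d\ge0,\\ (n_{01},n_{10}),&d<0.\end{cases}\tag{1}$$
Monotonicity is a familiar assumption (Rosenbaum 2001; Ding and Miratrix 2019). We do not assume it.

## 2 Confidence intervals from monotone tables

### 2.1 Exact coverage without monotonicity

Define
$$C_0=\{\tau(\boldsymbol N):\ \boldsymbol N\text{ is monotone and compatible with the data, and }p_2(\boldsymbol N)\ge\alpha\}.$$
Then $C_0\subseteq C_{\rm RH}$ for every data set.

**Theorem 1.** In a balanced experiment, $P_{\boldsymbol N}\{\tau(\boldsymbol N)\in C_0\}\ge1-\alpha$ for every $\alpha\in(0,1)$ and every potential table $\boldsymbol N$, monotone or not.

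An analyst who assumes that nobody is harmed, and inverts the same tests, obtains $C_0\cap[0,1]$. By Theorem 1, that assumption contributes only the truncation at zero.

The only compatible monotone table with zero effect is the sharp null $\boldsymbol M(0,t)$. Thus $C_0$ excludes zero exactly when the two-sided Fisher exact test rejects. The case $\tau=0$ of Theorem 1 is therefore the recent result of Sudijono, Dobriban and Tchetgen Tchetgen (2026, Theorem 2.1) that, with equal arms, Fisher's test is valid for the null of zero average effect. This is the closest earlier work. A confidence interval requires all the other values of $\tau$.

Like those authors, we compare a conditional sampling distribution with a reference distribution. They condition on $t$. That choice fails when $\tau\ne0$: under the table $(0,d,0,n-d)$, for example, $t$ determines $\hat\tau$. We condition on an unobservable count instead.

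**Theorem 2.** Consider a balanced experiment with $\tau(\boldsymbol N)=d/n$. Fix a set $D$ of $|d|$ affected units whose individual effects have the sign of $d$, and let $B=\sum_{j\notin D}Y_j$. Then $\boldsymbol M(d,B)$ is compatible with the data. For every real $x$ and every possible value $b$ of $B$,
$$P_{\boldsymbol N}(|\hat\tau-\tau|\ge x\mid B=b)\ \le\ P_{\boldsymbol M(d,b)}(|\hat\tau-\tau|\ge x).$$

The random table $\boldsymbol M(d,B)$ can therefore replace the true table in the coverage argument.

For given margins, the monotone table is known to maximize the variance of $\hat\tau$ (Robins 1988; Aronow, Green and Lee 2014; Ding and Dasgupta 2016). Tail probabilities need not follow variances, however. Passing from $(1,2,0,1)$ to $(2,2,0,2)$ increases the variance of $n\hat\tau$, but lowers $P(n|\hat\tau-\tau|\ge2)$ from $2/3$ to $3/5$.

### 2.2 Discarding improbable monotone tables

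The count $t-B$ has the known distribution $\mathrm{HyperGeo}(|d|,n,m)$, which is the law of the number of treated units among $|d|$ given units. Following the idea of Berger and Boos (1994), we may spend part of the error probability on excluding its extreme values.

Fix $0\le\gamma<\alpha$. Let $\ell(k)$ be the largest integer such that $P\{X<\ell(k)\}\le\gamma/2$ for $X\sim\mathrm{HyperGeo}(k,n,m)$. Let $H_\gamma(d)$ be the set of integers $h$ that satisfy (1) and $\min(h,|d|-h)\ge\ell(|d|)$. Define
$$\bar p_\gamma(d)=\max_{h\in H_\gamma(d)}p_2\{\boldsymbol M(d,t-h)\},\qquad C_\gamma=\{d/n:\bar p_\gamma(d)\ge\alpha-\gamma\},$$
where an empty maximum is zero. When $\gamma=0$ we have $\ell(k)=\max(k-m,0)$. The extra restriction then follows from (1), and we recover $C_0$.

**Theorem 3.** In a balanced experiment, $P_{\boldsymbol N}\{\tau(\boldsymbol N)\in C_\gamma\}\ge1-\alpha$ for every potential table $\boldsymbol N$ and all $0\le\gamma<\alpha<1$.

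## 3 Confidence limits with two tests for each effect

The monotone tables satisfy an order relation that locates the largest $p$-value.

**Theorem 4.** Consider a balanced experiment.

(1) Let $0\le b\le n-|d|-2$. If $b+1\le(n-|d|)/2$, then $p_2\{\boldsymbol M(d,b+2)\}\ge p_2\{\boldsymbol M(d,b)\}$. If $b+1\ge(n-|d|)/2$, the reverse inequality holds.

(2) The maximum defining $\bar p_\gamma(d)$ can be restricted to the two values of $h\in H_\gamma(d)$ for which $t-h$ is nearest to $(n-|d|)/2$, with ties broken arbitrarily.

(3) The function $\bar p_\gamma(d)$ is nondecreasing for $d\le\hat d$, equals one at $\hat d$, and is nonincreasing for $d\ge\hat d$.

So $C_\gamma$ consists of consecutive multiples of $1/n$ and contains $\hat\tau^{\rm obs}$. Only $n+1$ values of $d$ are allowed by (1). Bisection, as in Aronow, Chang and Lopatto (2025), therefore finds both limits with at most $4\lceil\log_2(n+1)\rceil$ randomization tests. Zhang (2026) obtains a count of this order for balanced Bernoulli and matched-pairs designs, using the independence of their assignments.

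No Monte Carlo is needed. Under $\boldsymbol M(d,b)$, and given the number of treated affected units, $\hat\tau$ is an affine function of one hypergeometric variable.

## 4 Lengths of the confidence intervals

Suppose that the observed event rates $n_{11}/m$ and $n_{01}/m$ converge to $\pi_1,\pi_0\in[0,1]$. Let $\pi^*$ be the point nearest to $1/2$ in the closed interval between $\pi_0$ and $\pi_1$. Put
$$\delta=|\pi_1-\pi_0|,\qquad\bar\pi=(\pi_1+\pi_0)/2,\qquad q=\min(\pi^*,1-\pi^*).$$
Let $z$ be the $1-\alpha/2$ quantile of the standard normal distribution.

**Theorem 5.** Consider balanced experiments.

(1) Along any such sequence of data sets, with $\alpha$ fixed, the confidence limits are $\hat\tau^{\rm obs}\pm\{z\sqrt V+o(1)\}/\sqrt n$, where
$$V=\begin{cases}4q(1-q)-\delta+\{\max(1/2-2q,\,0)\}^2&\text{for }C_{\rm RH},\\ 4q(1-q)-\delta&\text{for }C_0,\\ 4\bar\pi(1-\bar\pi)-\delta&\text{for }C_{\gamma_n},\text{ if }\gamma_n\to0\text{ and }\log(1/\gamma_n)=o(n).\end{cases}$$

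(2) Let $L=\log\{2/(\alpha-\gamma)\}$. For every $n$ and every data set, each $d/n\in C_\gamma$ satisfies
$$|d-\hat d|\le2L+\sqrt{12L\min(t,n-t)}.$$

Thus $C_0$ is shorter than $C_{\rm RH}$ at first order exactly when both event rates are below $1/4$ or both are above $3/4$. With a bounded number of events, $C_{\rm RH}$ has length of order $n^{-1/2}$, whereas $C_0$ has length $O(n^{-1})$. The excess comes from compatible tables in which about a quarter of the units are helped and a quarter are harmed. This accounts for the power gap that Sudijono, Dobriban and Tchetgen Tchetgen (2026) observe in simulations of tests of $\tau=0$ with rare outcomes.

The third value of $V$ is the sharp bound on the limit of $n\operatorname{var}(\hat\tau)$ cited in Section 2.1. It is smaller than the second value unless $\pi_1=\pi_0$ or $\pi_1+\pi_0=1$. When the true table is monotone, $C_{\gamma_n}$ has the same first-order length as the normal interval that uses the true variance. One valid choice is $\gamma_n=\alpha/\sqrt n$.

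## 5 Numerical examples

Table 1 evaluates the constants in Theorem 5(1).

**Table 1.** Values of $\sqrt V$, which is proportional to the limiting length.

| $(\pi_1,\pi_0)$ | $C_{\rm RH}$ | $C_0$ | $C_{\gamma_n}$ |
|---|---|---|---|
| $(0.01,0.01)$ | 0.520 | 0.199 | 0.199 |
| $(0.05,0.02)$ | 0.566 | 0.400 | 0.324 |
| $(0.20,0.10)$ | 0.742 | 0.735 | 0.640 |
| $(0.50,0.10)$ | 0.775 | 0.775 | 0.663 |
| $(0.60,0.40)$ | 0.894 | 0.894 | 0.894 |

Table 2 gives exact limits when no events are observed. In this case $\bar p_0(d)=2\binom{n-|d|}{m}/\binom nm$ for $d\neq0$. The $p$-value used by $C_{\rm RH}$ is the maximum of $P(|2X-r|\ge|d|)$, with $X\sim\mathrm{HyperGeo}(r,n,m)$, over $r=|d|,|d|+2,\dots,n-|d|$.

**Table 2.** 95% confidence intervals for $n\tau$ with no observed events.

| $n$ | $C_{\rm RH}$ | $C_0$ |
|---|---|---|
| 20 | $[-5,5]$ | $[-4,4]$ |
| 40 | $[-7,7]$ | $[-4,4]$ |
| 100 | $[-10,10]$ | $[-5,5]$ |
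| large | about $\pm0.98\sqrt n$ | $[-5,5]$ |

Finally, take 57 events under treatment and 142 under control, with $m=200{,}000$. These are the case counts of the placebo-controlled Salk vaccine trial, with the arm sizes rounded to be equal. The table $(0,m/2,m/2,m)$ is compatible with these data and has $p_2\approx0.59$, so $C_{\rm RH}$ contains zero. Fisher's $p$-value is below $10^{-7}$, so $C_0$ does not. Normal approximations to the exact tails put the two 95% intervals for $n\tau$ at about $[-790,450]$ and $[-230,-110]$.

## References

Aronow, P. M., Chang, H. and Lopatto, P. (2025). Fast computation of exact confidence intervals for randomized experiments with binary outcomes. *Journal of Econometrics* 251, 106056.

Aronow, P. M., Green, D. P. and Lee, D. K. K. (2014). Sharp bounds on the variance in randomized experiments. *Annals of Statistics* 42, 850–871.

Barber, R. F., Candès, E. J., Ramdas, A. and Tibshirani, R. J. (2021). Predictive inference with the jackknife+. *Annals of Statistics* 49, 486–507.

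Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *Journal of the American Statistical Association* 89, 1012–1016.

Chiba, Y. (2015). Exact tests for the weak causal null hypothesis on a binary outcome in randomized trials. *Journal of Biometrics & Biostatistics* 6(3).

Ding, P. and Dasgupta, T. (2016). A potential tale of two-by-two tables from completely randomized experiments. *Journal of the American Statistical Association* 111, 157–168.

Ding, P. and Miratrix, L. W. (2019). Model-free causal inference of binary experimental data. *Scandinavian Journal of Statistics* 46, 200–214.

Hájek, J. (1960). Limiting distributions in simple random sampling from a finite population. *Publications of the Mathematical Institute of the Hungarian Academy of Sciences* 5, 361–374.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13–30.

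Li, X. and Ding, P. (2016). Exact confidence intervals for the average causal effect on a binary outcome. *Statistics in Medicine* 35, 957–960. arXiv:1509.07138.

Rigdon, J. and Hudgens, M. G. (2015). Randomization inference for treatment effects on a binary outcome. *Statistics in Medicine* 34, 924–935.

Robins, J. M. (1988). Confidence intervals for causal parameters. *Statistics in Medicine* 7, 773–785.

Rosenbaum, P. R. (2001). Effects attributable to treatment: inference in experiments and observational studies with a discrete pivot. *Biometrika* 88, 219–231.

Sudijono, T., Dobriban, E. and Tchetgen Tchetgen, E. (2026). On the validity of Fisher randomization tests under the weak null. arXiv:2611.24821.

Zhang, P. (2026). Fast algorithms for exact confidence intervals in randomized experiments with binary outcomes. arXiv:2602.20498.

---

# Supplementary material

Section A.1 treats unequal arms, and Section A.2 proves Theorems 1–5.

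Both sections use the following construction. Outside the set $D$ of Theorem 2 there are equally many units of types $(1,0)$ and $(0,1)$. We group them, before randomization, into *couples* containing one unit of each type.

Given the data, leave the potential outcomes in $D$ unchanged, and set both potential outcomes of every other unit equal to its observed outcome. These *imputed outcomes* agree with the data, and their table is $\boldsymbol M(d,B)$. This proves the compatibility claim in Theorem 2, for any $m$.

## A.1 One-sided confidence interval with unequal arms

We have proved Theorem 1 only for equal arms. For general $m$, the monotone tables suffice at the cost of a factor of two in the level. Let $p_1(\boldsymbol N)=P_{\boldsymbol N}(\hat\tau\ge\hat\tau^{\rm obs})$.

**Theorem A.1.** For any $1\le m\le n-1$, the set of effects of compatible monotone tables with $p_1\ge\alpha/2$ contains the true effect with probability at least $1-\alpha$.

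The case $\tau=0$ is due to Sudijono, Dobriban and Tchetgen Tchetgen (2026, Theorem 2.4). We follow their use of a tournament argument, in the manner of Barber et al. (2021).

*Proof of Theorem A.1.* Let $\boldsymbol Z'$ be an independent copy of the assignment $\boldsymbol Z$, and let $\rho$ exchange the two units of every couple. Using the outcomes imputed from $\boldsymbol Z$, let $\Lambda(\boldsymbol Z,\boldsymbol Z')$ be the value of $\hat\tau$ at the assignment $(Z'_{\rho(j)})_j$ minus its value at $\boldsymbol Z$. Then
$$p_1\{\boldsymbol M(d,B)\}=P\{\Lambda(\boldsymbol Z,\boldsymbol Z')\ge0\mid\boldsymbol Z\}.$$

A unit $j$ outside the couples contributes $(Z_j'-Z_j)\{y_j(1)/m+y_j(0)/(n-m)\}$ to $\Lambda$. A couple with $i$ of type $(1,0)$ and $j$ of type $(0,1)$ contributes $n/\{m(n-m)\}$ times
$$(Z_j'-Z_i)Z_i+(Z_i'-Z_j)(1-Z_j)=Z_i'-Z_i+Z_iZ_j'-Z_i'Z_j.$$
Hence $\Lambda(\boldsymbol Z,\boldsymbol Z')=-\Lambda(\boldsymbol Z',\boldsymbol Z)$.

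Let $A$ be the set of assignments with $p_1\{\boldsymbol M(d,B)\}<\alpha/2$. By antisymmetry,
$$P(A)^2/2\le P(\boldsymbol Z\in A,\ \boldsymbol Z'\in A,\ \Lambda\ge0)\le P(A)\,\alpha/2.$$
Therefore $P(A)\le\alpha$. ∎

## A.2 Proofs of the theorems

Give unit $j$ the sign $\varepsilon_j=2Z_j-1$ and the score $c_j=y_j(1)+y_j(0)-1$. In a balanced experiment $\sum_j\varepsilon_j=0$, which gives the standard representation
$$n(\hat\tau-\tau)=\sum_jc_j\varepsilon_j.\tag{A.1}$$
The score is $1$ for type $(1,1)$, $-1$ for type $(0,0)$, and $0$ for affected units.

We need a slightly larger family of distributions. The *model* $(u,v,k,s)$ has $\nu=u+v+k$ *single* signs $\varepsilon_j$ and $s$ *double* signs $\eta_i$. All are independent and uniform on $\{-1,1\}$, and $\nu$ is even. Among the single signs, $u$ have score $1$, $v$ have score $-1$, and $k$ have score $0$. Put
$$W=\sum_jc_j\varepsilon_j,\qquad R=\sum_j\varepsilon_j+2\sum_i\eta_i,\qquad f(w)=P(W=w,\ R=0).$$
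Then $W\equiv k\pmod2$, and negating all signs shows that $f$ is even.

Under $\boldsymbol M(d,b)$, the statistic (A.1) has the law of $W$ given $R=0$ in the model $(b,n-|d|-b,|d|,0)$. A double sign will represent a couple whose two units are in the same arm. We write $E(X;A)$ for $E(X1_A)$.

The proof of Theorem 2 rests on four lemmas. A unimodality property like the one in the first lemma is also used by Aronow, Chang and Lopatto (2025).

**Lemma A.1.** If $c_j\ne0$, then $E(c_j\varepsilon_j;W=w,R=0)$ is odd in $w$ and nonnegative for $w\ge0$. If $k\ge1$, then $f(w-1)\ge f(w+1)$ for all integers $w\ge0$.

*Proof of Lemma A.1.* Oddness follows by negating all signs. Negating all signs and all scores leaves $W$ and $c_j\varepsilon_j$ unchanged, so we may take $c_j=1$.

Let $U$ and $U'$ be the sums of the signs with scores $1$ and $-1$. Let $g$ be the mass function of $R-U-U'$. We claim that
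$$g(w-2a)\ge g(w+2a)\qquad\text{for all integers }w,a\ge0.\tag{A.2}$$
If $k=0$, then $g$ is the law of $2\sum_i\eta_i$. The two arguments in (A.2) are congruent modulo $4$, so the claim follows from unimodality of the symmetric binomial distribution.

Adding a single sign of score zero replaces $g$ by an even function $g'$ with
$$g'(y-1)-g'(y+1)=\tfrac12\{g(y-2)-g(y+2)\}.$$
If $g$ satisfies (A.2), this is nonnegative for $y\ge0$. Then $g'(y)$ is nonincreasing in $|y|$ on each parity class, so $g'$ also satisfies (A.2). Induction on $k$ proves the claim.

By exchangeability and symmetry, $u\,E(\varepsilon_j;W=w,R=0)$ equals
$$E(U;W=w,R=0)=\sum_{a>0}aP(U=a)\big\{P(U'=w-a)g(w-2a)-P(U'=w+a)g(w+2a)\big\}.$$
For $w\ge0$ we have $P(U'=w-a)\ge P(U'=w+a)$. Together with (A.2), this makes every term nonnegative.

For the second statement, take $j$ with $c_j=0$. Apply the first statement after changing this score to $1$, and again after changing it to $-1$. We obtain
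$$P(\varepsilon_j=e,\ W=w-1,\ R=0)\ge P(\varepsilon_j=-e,\ W=w+1,\ R=0)$$
for $e=1$ and for $e=-1$. Adding the two inequalities gives $f(w-1)\ge f(w+1)$. ∎

**Lemma A.2.** Let $\boldsymbol\varepsilon^j$ be the vector of single signs with its $j$th entry negated. For any function $\psi$ of the single signs,
$$(\nu/2+s+1)\,E\{\psi(\boldsymbol\varepsilon);|R|=2\}=\sum_{j=1}^\nu E\{\psi(\boldsymbol\varepsilon^j);R=0\}+2s\,E'\{\psi(\boldsymbol\varepsilon);R=0\}.$$
Here $E'$ refers to the model $(u,v,k,s-1)$, and the last term is absent when $s=0$.

*Proof of Lemma A.2.* On the event $|R|=2$,
$$\sum_j1(R=2\varepsilon_j)+2\sum_i1(R=2\eta_i)=\nu/2+s+1,$$
and off this event the left side vanishes. Multiply by $\psi(\boldsymbol\varepsilon)$ and take expectations. Negating $\varepsilon_j$ maps $\{R=0\}$ bijectively onto $\{R=2\varepsilon_j\}$. The event $\{R=2\eta_i\}$ is the event $\{R=0\}$ in the model without $\eta_i$. ∎

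For the remaining lemmas, fix $k$, a real number $\theta$, and an integer $x\ge1$ with $x\equiv k\pmod 2$. In the model $(u,v,k,s)$, define
$$\varphi(w)=1(|w|\ge x)-\theta,\qquad\Psi(u,v,s)=E\{\varphi(W);R=0\}.$$
When $P(R=0)>0$, the inequality $\Psi(u,v,s)\le0$ says that $P(|W|\ge x\mid R=0)\le\theta$. Also, $\Psi(u,v,s)=\Psi(v,u,s)$. In the calculations below, symmetry under negation of all signs makes each two-sided tail equal to twice the upper tail.

**Lemma A.3.** If $\Psi(u+2,v,0)\le0$ or $\Psi(u,v+2,0)\le0$, then $\Psi(u,v,0)\le0$.

*Proof of Lemma A.3.* By symmetry it suffices to treat the first hypothesis. Take expectations in the model $(u,v,k,0)$. Conditioning on two additional signs of score $1$ gives
$$\Psi(u+2,v,0)=\tfrac12\Psi(u,v,0)+\tfrac14E\{\varphi(W-R);|R|=2\}.$$
By Lemma A.2,
$$(\nu/2+1)E\{\varphi(W-R);|R|=2\}=\sum_{j=1}^\nu E\big[\varphi\{W+2(1-c_j)\varepsilon_j\};R=0\big].$$
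The $j$th summand minus $\Psi(u,v,0)$ equals
$$\begin{cases}0,&c_j=1,\\ 2E(\varepsilon_j;\ W+\varepsilon_j=x-1,\ R=0),&c_j=0,\\ 2E(\varepsilon_j;\ W+2\varepsilon_j\in\{x-2,x\},\ R=0),&c_j=-1.\end{cases}$$
Now $W+(1-c_j)\varepsilon_j$ is the statistic obtained by changing the $j$th score to $1$. Lemma A.1 therefore shows that each difference is nonnegative. When $x=1$, the two terms in the last case cancel by oddness. Consequently
$$\Psi(u+2,v,0)\ge\frac{\nu+1}{\nu+2}\,\Psi(u,v,0).\qquad∎$$

**Lemma A.4.** If $\Psi(u+s,v+s,0)\le0$, then $\Psi(u,v,s)\le0$.

*Proof of Lemma A.4.* In the model $(u,v,k,s)$, put
$$F=\sum_{j=1}^\nu E\{\varphi(W-2c_j\varepsilon_j);R=0\},\qquad G=\tfrac12E\{\varphi(W+2)+\varphi(W-2);R=0\}.$$
We first record three identities, in which terms with coefficient zero are omitted. Subtracting $2c_j\varepsilon_j$ negates the $j$th score, so
$$F=u\Psi(u-1,v+1,s)+v\Psi(u+1,v-1,s)+k\Psi(u,v,s).\tag{A.3}$$
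Since $\Psi(u,v,s+1)=\frac12E\{\varphi(W);|R|=2\}$, Lemma A.2 gives
$$(\nu+2s+2)\Psi(u,v,s+1)=F+2s\Psi(u,v,s-1).\tag{A.4}$$
Two additional single signs with scores $1$ and $-1$ act as a double sign when they agree. Otherwise they add $\pm2$ to $W$ and nothing to $R$. Hence
$$\Psi(u+1,v+1,s)=\tfrac12\Psi(u,v,s+1)+\tfrac12G.\tag{A.5}$$

Next we show that
$$F\le\nu G\qquad\text{if }k\ge1.\tag{A.6}$$
Let $\Delta=f(x-2)-f(x)$, which is nonnegative by Lemma A.1. Then $G=\Psi(u,v,s)+\Delta$. When $W=w$, exactly $(u+v+w)/2$ of the products $c_j\varepsilon_j$ equal $1$, and $(u+v-w)/2$ equal $-1$. Counting the crossings of the threshold $x$, we get
$$\begin{aligned}F-\nu\Psi(u,v,s)&=(u+v-x+2)f(x-2)-(u+v+x)f(x)\\&=(u+v+1)\Delta-(x-1)\{f(x-2)+f(x)\}\ \le\ \nu\Delta.\end{aligned}$$
This proves (A.6).

We now use induction on $s$, simultaneously for all $u$ and $v$. The case $s=0$ is trivial. Assume the lemma for at most $s$ double signs, and suppose that $\Psi(u+s+1,v+s+1,0)\le0$. Lemma A.3 allows us to lower either or both of the first two arguments by two. The induction hypothesis then shows that each of
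$$\Psi(u+1,v+1,s),\quad\Psi(u-1,v+1,s),\quad\Psi(u+1,v-1,s),\quad\Psi(u,v,s-1)\tag{A.7}$$
is nonpositive whenever its arguments are nonnegative.

Suppose that $\Psi(u,v,s+1)>0$. Then $F>0$ by (A.4) and (A.7). If $k=0$, this contradicts (A.3) and (A.7). If $k\ge1$, then $G>0$ by (A.6), so (A.5) gives $\Psi(u+1,v+1,s)>0$, again contradicting (A.7). Therefore $\Psi(u,v,s+1)\le0$. ∎

**Proof of Theorem 2.** Let $k=|d|$. Under both tables $n(\hat\tau-\tau)\equiv k\pmod2$. It thus suffices to compare the probabilities of $n|\hat\tau-\tau|\ge x$ for integers $x\ge1$ with $x\equiv k\pmod2$.

Each couple is in one of three states:

- Its units are in the same arm, and exactly one of them has observed outcome one.
- Only its $(1,0)$ unit is treated, and both observed outcomes are one.
- Only its $(0,1)$ unit is treated, and both observed outcomes are zero.

Condition on the state of every couple, and let $s$, $s_1$ and $s_0$ count the couples in the three states. This fixes $B=b$, where
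$$b=N_{11}+s+2s_1,\qquad n-k-b=N_{00}+s+2s_0.$$
Couples contribute nothing to (A.1). Those in the last two states also contribute nothing to the sum of the signs. The signs of the uncoupled units and the common signs of the other $s$ couples are uniform, subject to balance. So the conditional law of (A.1) is the law of $W$ given $R=0$ in the model $(N_{11},N_{00},k,s)$.

Choose $\theta=P_{\boldsymbol M(d,b)}(n|\hat\tau-\tau|\ge x)$, so that $\Psi(b,n-k-b,0)=0$. Applying Lemma A.3 a total of $s_1+s_0$ times gives $\Psi(N_{11}+s,N_{00}+s,0)\le0$. Lemma A.4 then gives $\Psi(N_{11},N_{00},s)\le0$, so the conditional tail probability is at most $\theta$. Averaging over the states with $B=b$ completes the proof. ∎

**Proof of Theorems 1 and 3.** By Theorem 2, $p_2\{\boldsymbol M(d,B)\}$ is at least the $p$-value calculated from the true conditional law of $|\hat\tau-\tau|$ given $B$. Hence
$$P\big[p_2\{\boldsymbol M(d,B)\}<\alpha-\gamma\big]\le\alpha-\gamma.$$
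The count $h=t-B$ is the number of treated units in $D$ if $d\ge0$, and the number of control units in $D$ otherwise. It satisfies (1). Both $h$ and $|d|-h$ have the $\mathrm{HyperGeo}(|d|,n,m)$ distribution, so $P\{h\notin H_\gamma(d)\}\le\gamma$. Outside these two events, $d/n\in C_\gamma$. This proves Theorem 3, and $\gamma=0$ gives Theorem 1. ∎

Theorem 4 requires one more lemma.

**Lemma A.5.** If $u\le v$, then $\Psi(u+2,v,0)\ge\Psi(u,v+2,0)$.

*Proof of Lemma A.5.* Work in the model $(u,v,k,0)$, and let $\xi$ be a further independent fair sign. Conditioning on the two added signs gives
$$\Psi(u+2,v,0)-\Psi(u,v+2,0)=P(W+\xi=x-1,\ R=-2)-P(W+\xi=x-1,\ R=2).$$

Say that a random vector $(X,Y)\in\mathbb Z^2$ *leans left* if it has the same law as $(-X,-Y)$ and
$$\lambda(a,b)=P(X=a,Y=-b)-P(X=a,Y=b)\ge0\qquad\text{for all }a,b\ge0.$$
It suffices to show that $(W+\xi,R)$ leans left.

The function $\lambda$ is odd in each argument, so it vanishes on the axes. Leaning left is preserved by adding

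(i) an independent step $\pm(1,0)$, or an independent step $\pm(0,1)$, with a fair sign;

(ii) an independent step uniform on $\{(\pm2,0),(0,\pm2)\}$, provided that $X$ and $Y$ are even.

Indeed, each operation averages $\lambda$ over the corresponding neighbors. For a point of the relevant lattice in the open positive quadrant, these neighbors lie in the closed positive quadrant.

Pair each sign of score $1$ with a sign of score $-1$. Then $(W+\xi,R)$ is a sum of independent steps: $v-u$ steps $\pm(-1,1)$, $u$ steps of type (ii), $k$ steps $\pm(0,1)$, and one step $\pm(1,0)$. The sum of the first $v-u$ steps lies on the line $X=-Y$, and so leans left.

If $v-u$ is even, both coordinates of this sum are even. We add the steps of type (ii), and then the rest. If $v-u$ is odd, then $k$ is odd. We first add the step $\pm(1,0)$ and one step $\pm(0,1)$, which makes both coordinates even, and then continue as before. ∎

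**Proof of Theorem 4.** (1) The threshold $x=|\hat d-d|$ has the parity of $k=|d|$, because $\hat d$ is even. If $x=0$, both $p$-values are one. Otherwise, apply Lemma A.5 with $\theta=0$, $u=b$ and $v=n-k-b-2$. The two models have the same value of $P(R=0)$, so the first inequality follows. Exchanging $u$ and $v$ gives the second.

(2) The allowed values of $b=t-h$ are consecutive integers. There is nothing to prove if there are at most two. Otherwise, let $b_*$ and $b_*+1$ be the two nearest to $(n-k)/2$. If some allowed $b$ is smaller than $b_*$, then $b_*\le(n-k)/2$. By part (1), we can raise $b$ in steps of two until it reaches $b_*$ or $b_*+1$, without lowering the $p$-value. Values above $b_*+1$ are handled symmetrically.

(3) Symmetry of the hypergeometric law gives $\ell(k)\le\lfloor k/2\rfloor$. Adding a unit to a set raises its number of treated units by zero or one, so $\ell(k)\le\ell(k+1)\le\ell(k)+1$. At $d=\hat d$ we have $|\hat d|/2\le\min(a_1,a_0)$. Hence $|\hat d|/2\in H_\gamma(\hat d)$, and $\bar p_\gamma(\hat d)=1$.

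Let $d<\hat d$ and $h\in H_\gamma(d)$, and consider the pair $(h,|d|-h)$.

- If $d\ge0$, increase its smaller entry by one. That entry was at most $d/2<\hat d/2\le\min(n_{11},n_{00})$, so (1) still holds. The minimum of the pair either rises by one or equals $\lfloor(d+1)/2\rfloor$.
- If $d<0$, decrease its larger entry by one. Again (1) holds. The minimum of the pair is either unchanged or equals $\lfloor(|d|-1)/2\rfloor$.

In both cases the new pair is $(h',|d+1|-h')$ for some $h'\in H_\gamma(d+1)$.

We finish with the coupling of Li and Ding (2016). The tables $\boldsymbol M(d,t-h)$ and $\boldsymbol M(d+1,t-h')$ can be realized so that they differ in a single potential outcome. Under a common assignment, (A.1) then changes by one, while the threshold $\hat d-d$ falls by one. The $p$-value cannot decrease, so $\bar p_\gamma(d+1)\ge\bar p_\gamma(d)$. Exchanging the treatment labels gives the claim for $d\ge\hat d$. ∎

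**Proof of Theorem 5.** We use two inequalities of Hoeffding (1963), valid for $y>0$. For independent fair signs $\xi_i$,
$$P\Big(\Big|\sum_i\beta_i\xi_i\Big|\ge y\Big)\le2\exp\Big(-\frac{y^2}{2\sum_i\beta_i^2}\Big).$$
For $X\sim\mathrm{HyperGeo}(k,n,n/2)$, we have $P(X\le k/2-y)\le\exp(-2y^2/k)$.

(1) By (A.1), the variance of $\sqrt n\,\hat\tau$ is $n\sigma^2(\boldsymbol N)/(n-1)$, where
$$\sigma^2(\boldsymbol N)=\frac{N_{11}+N_{00}}n-\Big(\frac{N_{00}-N_{11}}n\Big)^2\le1.$$
By Chebyshev's inequality, every $d$ accepted by any of the three procedures satisfies $|d-\hat d|=O(\sqrt n)$.

If $\sigma^2(\boldsymbol N)\to\sigma^2$ along a sequence of tables, then $\sqrt n(\hat\tau-\tau)$ converges in law to $\mathcal N(0,\sigma^2)$. For $\sigma>0$ this is the central limit theorem of Hájek (1960) for a half sample from a bounded population. For $\sigma=0$ it follows from Chebyshev's inequality. If the tables have effects $d_n/n$ with $|d_n-\hat d|/\sqrt n\to y>0$, their $p$-values therefore converge to $P\{|\mathcal N(0,\sigma^2)|\ge y\}$.

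The value $\hat d$ is always accepted. By passing to subsequences, it now suffices to prove two statements for each procedure and all integers $d_n=\hat d+O(\sqrt n)$:

(a) The tested tables with effect $d_n/n$ satisfy $\limsup\sigma^2\le V$.

(b) If $V>0$, some sequence of these tables has $\sigma^2\to V$.

Statement (a) excludes limits beyond $z\sqrt V$, and (b) shows that points inside this distance are eventually accepted.

All three procedures respect exchanges of the outcome labels and of the treatment labels. We may thus assume $\bar\pi\le1/2$ and $\pi_0\le\pi_1$, so that $q=\min(\pi_1,1/2)$. Note also that $V>0$ implies $\delta<1$.

*The interval $C_0$.* If $h/n\to\kappa$, then
$$\sigma^2\{\boldsymbol M(d_n,t-h)\}\to1-\delta-(1-2\pi_1+2\kappa)^2.\tag{A.8}$$
Over $\kappa\ge0$, this is largest at $\kappa_*=\max(\pi_1-1/2,0)$, where it equals $4q(1-q)-\delta$. This proves (a).

For (b), the set $H_0(d_n)$ is eventually nonempty, because $|d_n|/n\to\delta$ and $(a_1+a_0)/n\to(1+\delta)/2$. If $\delta=0$, any of its elements gives $\kappa=0=\kappa_*$. If $\delta>0$, its endpoints divided by $n$ converge to
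$$\max(0,\ \pi_1-\pi_0/2-1/2)\qquad\text{and}\qquad\min(\delta,\ \pi_1/2).$$
Since $\pi_0\le1/2$, the point $\kappa_*$ lies between them.

*The interval $C_{\gamma_n}$.* Hoeffding's inequality gives $k/2-\ell(k)\le\{k\log(2/\gamma_n)/2\}^{1/2}=o(n)$. So $\kappa=\delta/2$ in (A.8), and the limit there is $4\bar\pi(1-\bar\pi)-\delta$. This proves (a).

For (b), we need $H_{\gamma_n}(d_n)$ to be nonempty. Since $|d_n|\le a_1+a_0$ eventually and $2\ell(k)\le k$, it suffices that $\ell(|d_n|)\le\min(a_1,a_0)$. If $\delta=0$ and $V>0$, then $a_1$ and $a_0$ are of order $n$, whereas $d_n=o(n)$. If $0<\delta<1$, then
$$\min(a_1,a_0)\ge\hat d/2=d_n/2+O(\sqrt n).$$
In this case the central limit theorem and $\gamma_n\to0$ give $\{d_n/2-\ell(d_n)\}/\sqrt n\to\infty$, which is enough.

*The interval $C_{\rm RH}$.* A compatible table with effect $d_n/n$ has $N_{11}\le t$ and $N_{11}+N_{00}\le n-|d_n|$. If $(N_{00}-N_{11})/n\to e$, then
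$$\limsup\sigma^2\le\min(1-\delta,\ 2\bar\pi+e)-e^2.$$
The right side is concave in $e$, and the two terms in the minimum agree at $e=1-2\pi_1$. Its maximum is
$$\begin{cases}1-\delta,&\pi_1\ge1/2\quad(\text{at }e=0),\\ 1-\delta-(1-2\pi_1)^2,&1/4\le\pi_1\le1/2\quad(\text{at }e=1-2\pi_1),\\ 2\bar\pi+1/4,&\pi_1<1/4\quad(\text{at }e=1/2).\end{cases}$$
In each case this is the stated $V$, which proves (a).

In the first two cases, the monotone tables found above give (b). In the third, let $r=\lfloor(1/4-\pi_1)n\rfloor$. Among the units with observed outcome zero, declare $r$ treated units to be of type $(0,1)$ and $r+d_n$ control units to be of type $(1,0)$. Declare all other units unaffected. For large $n$ this gives a compatible table with effect $d_n/n$. It has $N_{11}/n\to\bar\pi$ and $N_{00}/n\to\bar\pi+1/2$, so $\sigma^2\to2\bar\pi+1/4$.

(2) By exchanging the outcome labels, assume $t\le n-t$. Let $\boldsymbol M(d,b)$ be an accepted table and put $y=|d-\hat d|$. Then $b\le t$ and $|d|\le2t+y$.

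Generate the assignment by pairing the units uniformly at random and tossing a fair coin in each pair. Given the pairs, (A.1) is a sum of independent fair signs with coefficients $c_i-c_j$. Because the numbers $c_j+1$ are nonnegative, the squared coefficients sum to at most
$$\sum_j(c_j+1)^2=4b+|d|\le6t+y.$$
For $y>0$, Hoeffding's inequality gives $\alpha-\gamma\le2\exp[-y^2/\{2(6t+y)\}]$. Thus $y^2\le2L(6t+y)$, which implies $y\le2L+\sqrt{12Lt}$. ∎
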